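# Robust Low-Rank Matrix Completion With the Student's t Loss Has a Single Solution

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies matrix completion with the Student's t loss and a quadratically regularized factorization. Both the loss and the parametrization are nonconvex. We prove that, with enough factors, every second-order stationary point is globally optimal, and that all such points represent the same matrix. This matrix has the true rank and a small entrywise error. After a shrinkage correction, its error matches the Cramér–Rao bound under Student's t noise, Cauchy noise included. No initialization, norm constraint, or incoherence penalty is used, and polylogarithmically many observations per row suffice for well-conditioned incoherent matrices of polylogarithmic rank. We also determine the admissible regularization up to logarithmic factors. With $d$ observations per row, the pure Student's t formulation breaks down when the signal exceeds the noise by a factor of about $\sqrt d$. Adding a log-cosh term of weight about $1/\sqrt d$ is necessary and sufficient to prevent this.**

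***Index Terms*—Matrix completion, redescending loss, global optimality, heavy-tailed noise, Cramér–Rao bound.**

## I. Introduction

Heavy-tailed noise calls for a loss that discounts large residuals. The likelihood of such noise is not log-concave, so the statistically natural estimator solves a nonconvex problem. We study this difficulty for the model

$$\tilde M=\Omega\odot(M+N),\tag{1}$$

where $M\in\mathbb R^{n\times n}$ has low rank, $N$ is noise, and the binary matrix $\Omega$ marks the observed entries.

Zhao, Babu, and Palomar [1] proposed to minimize

$$J(X,Y)=\sum_{i,j}\Omega_{ij}f(\tilde M_{ij}-x_i^Ty_j)+\gamma(\|X\|_F^2+\|Y\|_F^2)\tag{2}$$

over $X,Y\in\mathbb R^{l\times n}$ with columns $x_i,y_j$. They used the Student's t loss $\log(1+x^2/\nu)$ for dense elliptical outliers and a log-cosh loss for sparse ones. In their dense-outlier experiments, the Student's t loss outperformed the convex losses tested. Their theory, however, guarantees only stationarity.

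It is not evident that more is true. Even for a scalar location parameter, the Cauchy likelihood has false local maxima with a probability that does not vanish as the sample grows [2]. We ask when local optimization of (2) finds the global optimum, and how accurate that optimum is.

### A. Related Work

Recovery under heavy tails has been established for convex losses. Elsener and van de Geer [3] treated the Huber and absolute losses with an entrywise constraint. Wang and Fan [4] analyzed Huber gradient descent from a spectral initialization, assuming finite variance. Convexity has a statistical price: in regression with Cauchy noise, the best convex loss has efficiency about $0.88$ [5]. Sharp error constants are known for Gaussian matrix completion [6] and for denoising under general noise in operator norm [7].

Global landscape results include least-squares completion with an incoherence penalty [8] and the factorized matrix LASSO under restricted isometry [9]. For the $\ell_1$ loss, [10] describes the geometry at the true factors. In these works the loss is convex, and only the factorization is not.

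For nonconvex losses in regression, Loh [11] controls stationary points near the truth. The closest result to ours is by Mei, Bai, and Montanari [12], who prove uniqueness of the stationary point in a bounded ball under a sub-Gaussian design. Their constants depend on the radius of the ball. Entry sampling is not such a design, and (2) has no constraint. Nonconvex losses are widely used in matrix completion [1], [13], but we know of no global landscape theorem for them.

Several of our tools are borrowed. The use of the sign of the population score follows [12]. Constructing a solution by leave-one-out arguments and then certifying it follows [14], and the shrinkage correction adapts [6]. Our chaining argument is in the style of [15]. The second-order test directions adapt [16]–[18].

### B. Contribution

Let $d$ be the expected number of observations per row, and let $\Lambda$ be the root mean square entry of $M$ in units of $\sqrt\nu$. The contributions are as follows.

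1) We prove that (2) has a single second-order stationary matrix when $\sqrt d\ll\gamma\ll d\,f'(\Lambda)$ and $l$ is large enough. For the pure Student's t loss, the choice of $l$ made in [1] suffices.

2) We compute the error of this matrix, after a shrinkage correction, with its exact leading constant. We also show that a first-order method reaches the matrix from every starting point.

3) We prove that both bounds on $\gamma$ are necessary up to logarithmic factors. This locates the breakdown of the Student's t formulation, and shows that a vanishing multiple of the second loss of [1] repairs it.

### C. Organization and Notation

Section II states the problem. Section III proves a monotonicity property of the score. Section IV gives the main theorems, Section V shows their sharpness, and Section VI concludes. Supporting lemmas are proved in the Appendix.

The spectral, nuclear, and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$, and $\|\cdot\|_F$. The largest absolute entry is $\|\cdot\|_\infty$, and the largest Euclidean row norm is $\|\cdot\|_{2,\infty}$. Scalar functions act entrywise, and an unindexed sum runs over all entries. For a compact SVD $L=U_0\Sigma_0V_0^T$, we write $\operatorname{sgn}L=U_0V_0^T$.

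We put $H(t)=\min(t^2,|t|)$. This function satisfies $RH(t)\le H(Rt)\le R^2H(t)$ for $R\ge1$. It is within a factor of two of a convex function, so Jensen's inequality holds for it up to that factor.

A parameter $K\ge2$ is defined in (8). Both $x\lesssim y$ and $x=\tilde O(y)$ mean a bound by $K^cy$ for an absolute constant $c$. The letter $C$ denotes one large absolute constant, chosen last. **No exponent $c$ depends on $C$.** The standard probabilistic inequalities that we use can be found in [19].

## II. Problem Statement

### A. Loss Function and Stationary Points

Dividing the data by $\sqrt\nu$ and rescaling $\gamma$ reduces to $\nu=1$. For $\eta\in[0,1]$, let

$$f(x)=\log(1+x^2)+2\eta\log\cosh x,\qquad \psi(x)=\frac{f'(x)}2=\frac{x}{1+x^2}+\eta\tanh x.\tag{3}$$

The case $\eta=0$ is the Student's t formulation of [1]. We have $|\psi|\le3/2$, $|\psi'(x)|\le2/(1+x^2)$, and $|\psi''|\le3$. On $(0,\infty)$, the function $x\psi(x)$ increases and $\psi(x)/x$ decreases.

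Define the score matrix and the unfactored objective by

$$S(L)=\Omega\odot\psi(\tilde M-L),\qquad F(L)=\sum\Omega_{ij}f(\tilde M_{ij}-L_{ij})+2\gamma\|L\|_*.\tag{4}$$

A matrix $L$ is stationary for $F$ if $S(L)\in\gamma\,\partial\|L\|_*$. We always have $J(X,Y)\ge F(X^TY)$, with equality for balanced factors, that is, when $XX^T=YY^T$.

With $L=X^TY$ and $S=S(L)$, stationarity for $J$ reads

$$YS^T=\gamma X,\qquad XS=\gamma Y.\tag{5}$$

These equations force the factors to be balanced. Consequently,

$$Y^TY=(L^TL)^{1/2},\qquad\|X\|_F^2=\|Y\|_F^2=\|L\|_*,\qquad\langle S,L\rangle=\gamma\|L\|_*.\tag{6}$$

A stationary point is *second-order stationary* if, for all $\dot X,\dot Y$,

$$\sum\Omega_{ij}\psi'(\tilde M_{ij}-L_{ij})(\dot X^TY+X^T\dot Y)_{ij}^2-2\langle S,\dot X^T\dot Y\rangle+\gamma(\|\dot X\|_F^2+\|\dot Y\|_F^2)\ge0.\tag{7}$$

Every local minimizer has this property.

### B. Signal and Noise Model

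Let $M=U\Sigma V^T$ be deterministic, with rank $r$ and condition number $\kappa$. Suppose that $\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\le\mu r/n$. Put $\Lambda=\|M\|_F/n$ and assume $\Lambda\le e^n$.

The entries of $\Omega$ are independent Bernoulli$(p)$ variables, and $d=np$. The noise entries are independent of $\Omega$ and are i.i.d. copies of a symmetric unimodal variable $N_0$. Every Gaussian scale mixture is of this kind. Define

$$\pi_0=\Pr(|N_0|\le1),\qquad\tau=\sup_{x\ge1}\frac{\Pr(|N_0|>x)}{\psi(x)},$$

and fix any finite number

$$K\ge\max\{2,\ \log n,\ \mu r,\ \kappa,\ 1/\pi_0,\ \tau,\ \mathbb E\log(1+|N_0|)\}.\tag{8}$$

For $\eta=0$, finiteness of $\tau$ means that the tails are no heavier than Cauchy. For $\eta>0$, every law has $\tau\le2/\eta$. We assume $d\ge K^{3C}$ throughout, and write

$$h(t)=\mathbb E\psi(N_0+t),\quad\alpha=h'(0),\quad\beta=\mathbb E\psi(N_0)^2,\quad\epsilon=\frac\gamma d,\quad\delta=\epsilon\Big(1+\frac1\Lambda\Big).$$

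Let $W=\Omega\odot\psi(N)$ and $W'=\Omega\odot\psi'(N)-p\alpha\mathbf1\mathbf1^T$. Both have independent, centered, bounded entries of variance $O(p)$. Let $\mathcal P_T$ be the orthogonal projection onto $T=\{AV^T+UB^T\}$, so that $\|\mathcal P_T(e_ie_j^T)\|_F^2\le2\mu r/n$.

The scalar and matrix Bernstein inequalities give, with probability $1-O(n^{-5})$,

$$\begin{gathered}\text{all row and column sums of }\Omega\text{ are at most }2d,\qquad\|W\|_2+\|W'\|_2\lesssim\sqrt d,\\ \|\mathcal P_T(W'\odot\xi)\|_F\lesssim pd^{-1/2}\|\xi\|_F\quad\text{for all }\xi\in T.\end{gathered}\tag{9}$$

The same bounds hold after any one row or column of $\Omega,W,W'$ is set to zero. By Markov's inequality, $\|N\|_\infty\le e^{n^4}$ with probability $1-O(1/n)$. We work on these events.

## III. Monotonicity of the Score

For a convex loss, $\langle S(L)-S(L_0),L_0-L\rangle$ is nonnegative. This fails for (3). We show that, for $L_0$ near $M$, it holds up to controlled error terms, even when $L$ is far away and has full rank.

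### A. Lower Bound Function

The scalar term $t(\psi(e+t)-\psi(e))$ has a narrow well of depth about $|e|$ near $t=-e$, where an outlier is fitted. We first widen this well to obtain a Lipschitz function.

Call $q(e,t)$ *admissible* if:

- $q(e,0)=0$;
- $q$ is Lipschitz in $t$, with $|\partial_tq|\lesssim\min(|t|,1)$;
- $|q(e,t)-q_2(e)t^2|\lesssim|t|^3$ for $|t|\le1$ and some function $q_2$.

For example, $H(t)$ is admissible.

*Lemma 1:* We have $\alpha\ge\pi_0^2/4$. There is an admissible $q$ such that

$$q(e,t)\le t(\psi(e+t)-\psi(e)),\quad|q(e,t)-q(e',t)|\lesssim|e-e'|H(t),\quad\mathbb Eq(N_0,t)\ge\frac{\pi_0^2}8t\psi(t).$$

*Proof:* By Khintchine's representation, $N_0$ is uniform on $[-\Theta,\Theta]$ given some random $\Theta\ge0$. Hence $\pi_0=\mathbb E\min(1,1/\Theta)$. For $t\ge0$, the conditional mean of the first term of $\psi(N_0+t)$ is

$$\frac1{4\Theta}\log\frac{1+(t+\Theta)^2}{1+(t-\Theta)^2}\ge\frac t{1+(t+\Theta)^2}\ge\frac{\min(1,1/\Theta)^2}4\cdot\frac t{1+t^2}.$$

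By symmetry,

$$\mathbb E\tanh(N_0+t)=\mathbb E\frac{\sinh2t}{\cosh2t+\cosh2N_0}\ge\frac{\pi_0}4\tanh t.$$

Thus $th(t)\ge\pi_0^2t\psi(t)/4$ for all $t$, and $\alpha\ge\pi_0^2/4$.

Set $\lambda=2304\max(\tau,1)/\pi_0^2$ and

$$q(e,t)=\inf_x\{t\psi(x)+\lambda|x-e-t|\}-t\psi(e).$$

Taking $x=e+t$ gives the first inequality, which is an equality when $|t|\le\lambda/2$. The infimum is $\lambda$-Lipschitz in $e$ and $(\lambda+3/2)$-Lipschitz in $t$. Admissibility and the second inequality follow by treating $|t|\le1$ and $|t|>1$ separately.

Now let $|t|>\lambda/2$. Only points with $|x-e-t|\le3|t|/\lambda$ matter in the infimum. If $|e+t|\ge6|t|/\lambda$, then $|t\psi'(x)|\le\lambda$ on this interval, so equality again holds. Otherwise the deficit is at most $3|t|$.

By unimodality, the density of $N_0$ outside $(-|t|/2,|t|/2)$ is at most

$$\frac{2\Pr(|N_0|>|t|/4)}{|t|}\le\frac{8\tau\psi(|t|)}{|t|}.$$

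The expected deficit is therefore at most $288\tau t\psi(t)/\lambda\le\pi_0^2t\psi(t)/8$. Since $\mathbb E\psi(N_0)=0$, the last inequality follows. ■

### B. Uniform Concentration

For $A,B\in\mathbb R^{n\times r}$ with rows $a_i,b_j$, and for any $Z\in\mathbb R^{n\times n}$, put

$$\Delta(A,B,Z)=\sqrt n(AV^T+UB^T)+Z,\qquad\Phi=\sum_iH(\|a_i\|)+\sum_jH(\|b_j\|)+\|Z\|_*.$$

*Lemma 2:* Let $q$ be admissible and $\bar q(t)=\mathbb Eq(N_0,t)$. With probability $1-O(n^{-5})$, every $\Delta=\Delta(A,B,Z)$ with $\Phi\le e^{n^5}$ satisfies

$$\Big|\sum\Omega_{ij}q(N_{ij},\Delta_{ij})-p\sum\bar q(\Delta_{ij})\Big|\lesssim\sqrt d\,\Phi.$$

The proof is in the Appendix. The bound has no additive remainder, which is why it can yield exact uniqueness. We henceforth assume it for $H$ and for the function of Lemma 1.

### C. Comparison With a Reference Matrix

For $d^{-1/2}\le\delta_0\le1/4$, call $L_0=\tilde U\Sigma\tilde V^T$ a *$\delta_0$-reference* if

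$$\|L_0-M\|_\infty,\quad\sqrt n\|\tilde U-U\|_{2,\infty},\quad\sqrt n\|\tilde V-V\|_{2,\infty}\ \le\ \delta_0.$$

A reference may depend on the data. Its singular values are within a factor of two of those of $M$, and its singular vector matrices $U_0,V_0$ have row norms $\tilde O(n^{-1/2})$. Let $P=U_0U_0^T$ and $P'=V_0V_0^T$.

For another matrix $L$, put $\Delta=L_0-L$ and

$$\mathcal D=\sum\Delta_{ij}\psi(\Delta_{ij}),\qquad\mathcal H=\sum H(\Delta_{ij}),\qquad\mathcal B=\|L\|_*-\langle U_0V_0^T,L\rangle.$$

A balanced factorization $L=X^TY$ gives

$$2\mathcal B=\|XU_0-YV_0\|_F^2+\|X(I-P)\|_F^2+\|Y(I-P')\|_F^2.\tag{10}$$

In particular, $\|(I-P)L(I-P')\|_*\le\mathcal B\le2\|L\|_*$.

*Proposition 3:* For every $\delta_0$-reference $L_0$ and every $L$ with $\|L\|_*\le e^{2n^4}$,

$$\langle S(L)-S(L_0),\Delta\rangle\ge\frac{\pi_0^2}8p\mathcal D-\tilde O(\delta_0p\mathcal H+\sqrt d\,\mathcal B).\tag{11}$$

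*Proof:* Write $\Delta=\sqrt n(A\tilde V^T+\tilde UB^T)+Z$, where

$$Z=(I-P)\Delta(I-P'),\quad\sqrt nA=\Delta\tilde V(\tilde V^T\tilde V)^{-1},\quad\sqrt nB=(I-P')\Delta^T\tilde U(\tilde U^T\tilde U)^{-1}.$$

Up to a factor $\tilde O(1)$, $\|a_i\|$ is bounded by the mean of $|\Delta|$ over row $i$. Likewise, $\|b_j\|$ is bounded by the mean over column $j$ plus the overall mean. Jensen's inequality gives

$$\sum_iH(\|a_i\|)+\sum_jH(\|b_j\|)\lesssim\mathcal H/n.$$

Hence $\Phi\lesssim\mathcal H/n+\mathcal B$, which is within the range of Lemma 2.

Let $w_{ij}=\|a_i\|+\|b_j\|+|Z_{ij}|$. Since $|Z_{ij}|\lesssim|\Delta_{ij}|+\|a_i\|+\|b_j\|$, we have $\sum H(w_{ij})\lesssim\mathcal H$. The degree bound in (9), together with Lemma 2 for $H$ at $(0,0,Z)$, gives

$$\sum\Omega_{ij}H(w_{ij})\lesssim p\mathcal H+\sqrt d\,\mathcal B.$$

Put $\Delta'=\Delta(A,B,Z)$ and $e=N+M-L_0$. Then $|\Delta_{ij}|,|\Delta'_{ij}|\lesssim w_{ij}$ and $|\Delta_{ij}-\Delta'_{ij}|\lesssim\delta_0w_{ij}$. Lemma 1 yields

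$$|q(e_{ij},\Delta_{ij})-q(N_{ij},\Delta'_{ij})|+|\bar q(\Delta_{ij})-\bar q(\Delta'_{ij})|\lesssim\delta_0H(w_{ij}).$$

The left side of (11) is at least $\sum\Omega_{ij}q(e_{ij},\Delta_{ij})$. Replace the summands by $q(N_{ij},\Delta'_{ij})$, apply Lemma 2, and then replace $\bar q(\Delta'_{ij})$ by $\bar q(\Delta_{ij})$. Since $\sqrt d/n\le\delta_0p$, the total error is $\tilde O(\delta_0p\mathcal H+\sqrt d\,\mathcal B)$. The lower bound on $\bar q$ in Lemma 1 completes the proof. ■

## IV. Uniqueness, Efficiency, and Complexity

### A. Uniqueness Analysis

*Theorem 4:* Suppose that

$$K^C\sqrt d\ \le\ \gamma\ \le\ K^{-C}d\,\psi(\Lambda).\tag{12}$$

With probability $1-O(1/n)$, there is a matrix $\widehat M$ of rank $r$, with $\|\widehat M-M\|_\infty\lesssim\gamma/d$, for which the following hold.

1) $\widehat M$ is the only stationary point of $F$. Moreover, whenever $S(L)-E\in\gamma\,\partial\|L\|_*$ and $\|E\|_F\le1$,

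$$\|L-\widehat M\|_F\le\|E\|_F\|M\|_F.\tag{13}$$

2) For every

$$l\ge\min\{n,\ K^Cd,\ K^Cd\Lambda/\gamma\},\tag{14}$$

every second-order stationary point of $J$ is a global minimizer and satisfies $X^TY=\widehat M$.

Condition (12) implies $\delta\le4\epsilon/\psi(\Lambda)\le4K^{-C}$. The proof uses three lemmas, all under (12) and all proved in the Appendix. The first constructs the solution.

*Lemma 5:* With probability $1-O(1/n)$, there is a $\tilde O(\delta)$-reference $\widehat M$ with $\|\widehat M-M\|_\infty\lesssim\epsilon$ and

$$S(\widehat M)=\gamma\operatorname{sgn}\widehat M+S_\perp,\qquad S_\perp=(I-P)S_\perp(I-P'),\qquad\|S_\perp\|_2\le\gamma/2.\tag{15}$$

Furthermore,

$$\Big\|\widehat M+\frac\gamma{p\alpha}\operatorname{sgn}\widehat M-M-\frac{\mathcal P_TW}{p\alpha}\Big\|_F\lesssim n\epsilon\delta.\tag{16}$$

The second lemma bounds the quantity

$$\Gamma=\langle S(L),L_0-L\rangle-\gamma(\|L_0\|_*-\|L\|_*),$$

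which is nonpositive when $L$ is stationary for $F$.

*Lemma 6:* Let $L_0$ be a reference. Under (14), every second-order stationary point of $J$, with $L=X^TY$, satisfies

$$\Gamma\lesssim K^{-C}\gamma\Big(\mathcal B+\min\Big\{n\Lambda,\frac{\|\Delta\|_F^2}{n\Lambda}\Big\}\Big).$$

The third lemma shows that errors too large for the loss to control are controlled by the regularizer.

*Lemma 7:* If $L_0$ is a reference and $\|L\|_*\le3\|M\|_*$, then

$$\frac{\gamma\|\Delta\|_F^2}{n\Lambda}\lesssim\delta p\mathcal H+\gamma\mathcal B,\qquad\delta p\mathcal H\lesssim K^{-C/2}(p\mathcal D+\gamma\mathcal B).\tag{17}$$

*Proof of Theorem 4:* Take $\widehat M$ from Lemma 5. It is stationary for $F$ by (15). Let $L$ be as in either part of the theorem, with $E=0$ in part 2. In part 1, the subgradient inequality gives $\Gamma\le\|E\|_F\|\Delta\|_F$. In part 2, Lemma 6 applies.

We first bound $\|L\|_*$. Since $x\psi(x)\ge0$,

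$$(\gamma-1)\|L\|_*\le\langle S(L),L\rangle\le\langle S(L),\tilde M\rangle\le\tfrac32\sum|\tilde M_{ij}|.$$

So $L$ is in the range of Proposition 3. Apply that proposition with $L_0=M$ and $\delta_0=d^{-1/2}$. Using $S(M)=W$ and $\mathcal H\le n\|\Delta\|_F$, we get

$$-\langle S(L),M-L\rangle\lesssim\sqrt d\,(\|L\|_*+\|M\|_*).$$

For large $C$, both this quantity and $\Gamma$ are at most $\frac\gamma4(\|L\|_*+\|M\|_*)$. The definition of $\Gamma$ then gives $\|L\|_*\le3\|M\|_*$.

Next take $L_0=\widehat M$. By (15) and (10),

$$\langle S(L)-S(\widehat M),\Delta\rangle=\Gamma-\gamma\mathcal B+\langle S_\perp,L\rangle\le\Gamma-\frac\gamma2\mathcal B.$$

Combining this with (11), we obtain

$$\begin{aligned}p\mathcal D+\gamma\mathcal B&\lesssim\delta p\mathcal H+\sqrt d\,\mathcal B+\max(\Gamma,0)\\&\overset{(a)}{\lesssim}K^{-C/2}(p\mathcal D+\gamma\mathcal B)+\|E\|_F\|\Delta\|_F,\end{aligned}$$

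where (a) uses (12), the bounds on $\Gamma$, and (17). For large $C$, the first term is absorbed by the left side. A second use of (17) gives

$$\frac{\gamma\|\Delta\|_F^2}{n\Lambda}\lesssim\|E\|_F\|\Delta\|_F.$$

Since $\gamma\ge K^C$ and $n\Lambda=\|M\|_F$, this proves (13). In particular, $L=\widehat M$ when $E=0$.

Finally, $F$ is coercive, so its only stationary point is its global minimizer. In part 2 the factors are balanced, so $J(X,Y)=F(\widehat M)\le\inf J$. ■

### B. Statistical Efficiency

The regularizer shrinks the singular values. We undo this with a correction computed from the data:

$$\widehat M^{\rm c}=\widehat M+\frac{\gamma n^2}{\sum\Omega_{ij}\psi'(\tilde M_{ij}-\widehat M_{ij})}\operatorname{sgn}\widehat M.$$

*Theorem 8:* Assume (12), $\beta\ge1/K$, and $\gamma^2\le K^{-C}d^{3/2}\psi(\Lambda)$. With probability $1-O(n^{-1/2})$,

$$\|\widehat M^{\rm c}-M\|_F^2=\big(1+O(1/K)\big)\,\frac\beta{\alpha^2}\cdot\frac{r(2n-r)}p.\tag{18}$$

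Both conditions on $\gamma$ hold for $\gamma=K^C\sqrt d$ whenever $\psi(\Lambda)\ge K^{3C}/\sqrt d$.

*Proof:* By (9) and $\|\widehat M-M\|_\infty\lesssim\epsilon$, the denominator in the correction is $n^2p\alpha(1+\tilde O(\epsilon))$. Hence (16) gives

$$\Big\|\widehat M^{\rm c}-M-\frac{\mathcal P_TW}{p\alpha}\Big\|_F\lesssim n\epsilon\delta\le4K^{-C}\frac n{\sqrt d}.$$

Let $m=r(2n-r)=\dim T$. The quadratic form $\|\mathcal P_TW\|_F^2$ has mean $p\beta m$. Its variance is at most $2(p\beta)^2m+12p\mu rm/n$, which is $O(1/n)$ times the squared mean. Chebyshev's inequality gives relative error at most $1/K$ with the stated probability. The main term then has norm at least $K^{-c}n/\sqrt d$, so the remainder is negligible. ■

Suppose that the noise has the Student's t density proportional to $(1+x^2)^{-(k+1)/2}$, with Fisher information $\mathcal I$. Its score is $(k+1)x/(1+x^2)$. Therefore $\beta/\alpha^2=1/\mathcal I$ for $\eta=0$, and $\beta/\alpha^2\to1/\mathcal I$ as $\eta\to0$. The leading term of (18) is then $r(2n-r)/(p\mathcal I)$. This is the Cramér–Rao bound for unbiased estimation on the manifold of rank-$r$ matrices [20].

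### C. Computational Complexity

*Corollary 9:* On the event of Theorem 4, let $L^{(k+1)}$ be obtained by soft-thresholding the singular values of $L^{(k)}+S(L^{(k)})/2$ at level $\gamma/2$. Then $L^{(k)}\to\widehat M$ from every starting point. If $L^{(0)}=0$ and $0<\zeta\le1$, one of the first $\tilde O(nd\Lambda/\zeta^2)$ iterates is within $\zeta\|M\|_F$ of $\widehat M$.

*Proof:* This is the proximal gradient method for $F$, whose smooth part has a 4-Lipschitz gradient. Put $s_k=\|L^{(k+1)}-L^{(k)}\|_F$. Each step lowers $F$ by at least $2s_k^2$. The optimality condition of the step shows that $L^{(k+1)}$ satisfies the inclusion in Theorem 4 with $\|E\|_F\le4s_k$. Both claims follow from (13) and

$$F(0)-F(\widehat M)\le3\sum\Omega_{ij}|\widehat M_{ij}|\lesssim nd\Lambda.\qquad■$$

*Remark 10:* Theorem 4 also certifies the output of the algorithm in [1], for any $l$. By (6), a stationary point of $J$ with $\|S(X^TY)\|_2\le\gamma$ is stationary for $F$, and is therefore globally optimal. This test is classical for convex losses [16].

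## V. Sharpness and Examples

### A. Necessity of the Regularization Range

*Proposition 11:* With probability $1-O(1/K)$, the following hold.

1) If $\gamma\le\beta\sqrt d/33$, $\beta\ge1/K$, and $l>r$, then every second-order stationary point of $J$ satisfies

$$\|X^TY-M\|_\infty\ge\frac\beta{264}\min\Big\{1,\sqrt{\frac{l-r}d}\Big\}.$$

2) If $\gamma\ge K^C(d\psi(\Lambda)+1)$ and $\Lambda\ge d^{-1/2}$, then $J$ has a local minimizer with $\|X^TY\|_F\le\|M\|_F/2$. When $\Lambda\ge1$, every global minimizer has this property.

*Proof:* 1) Let $L=X^TY$ and $S=S(L)$. Bernstein's inequality gives $\|W\|_F^2\ge nd\beta/2$. We may assume $\|L-M\|_\infty\le\sqrt\beta/10$, since otherwise there is nothing to prove. The Lipschitz bound on $\psi$ then gives $\|S\|_F^2\ge nd\beta/6$.

Apply inequality (22) of the Appendix, which uses only (5), (7), and (9), with a standard Gaussian vector $v$ and $u=Sv/\sqrt d$. We have $\mathbb Eu_i^2\le9/2$, so

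$$\frac{n\beta\sqrt d}3\le\frac{11}2\gamma n+44d\,\sigma_l(L).$$

Thus $\sigma_l(L)\ge n\beta/(264\sqrt d)$. The claim follows from $\|L-M\|_F^2\ge(l-r)\sigma_l(L)^2$.

2) If $\Lambda\le1$, then

$$\|S(0)\|_2\le\|W\|_2+4d\|M\|_\infty\lesssim d\psi(\Lambda).$$

Hence $\|S(0)\|_2<\gamma$, and the Hessian of $J$ at the stationary point $(0,0)$ is positive definite.

Now let $\Lambda\ge1$, so that $\gamma\ge4\eta d$. A global minimizer of $J$ has $F(L)\le F(0)$. The log-cosh terms of these two values differ by at most $4\eta d\|L\|_*$. Therefore

$$\gamma\|L\|_*\le\sum\Omega_{ij}\log(1+\tilde M_{ij}^2).$$

The right side has mean at most $2nd(\log(1+\Lambda)+K)$. By Markov's inequality, with probability at least $1-1/K$ it is

$$\tilde O\big(nd\log(e+\Lambda)\big)=\tilde O\big(n\Lambda(d\psi(\Lambda)+1)\big),$$

as one sees by separating $\Lambda\le n$ from $\Lambda>n$. Thus $\|L\|_F\le\|L\|_*\le n\Lambda/2$. ■

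In particular, suppose that $\Lambda\ge1$, $\beta\ge1/K$, and $\psi(\Lambda)\le K^{-2C}/\sqrt d$. Then every $\gamma>0$ falls under one of the two cases. For $l$ of order $d$, the global optimum either has entrywise error of order at least $\beta$, or loses half of the signal.

### B. Three Choices of Loss

Fix a nondegenerate noise law with a finite logarithmic moment, and let $\mu r$ and $\kappa$ be polylogarithmic in $n$. Below, $\ll$ hides polylogarithmic factors, and $\gamma=K^C\sqrt d$. Table I lists the resulting ranges.

TABLE I. Ranges in which Theorems 4 and 8 hold

| Log-cosh weight | Noise tails | Signal strength |
|---|---|---|
| $\eta=0$ | at most Cauchy | $d^{-1/2}\ll\Lambda\ll d^{1/2}$ |
| $\eta=K^{4C}/\sqrt d$ | at most Cauchy | $d^{-1/2}\ll\Lambda\le e^n$ |
| $\eta=1/\log n$ | no further condition | $d^{-1/2}\ll\Lambda\le e^n$ |

The first row covers the objective and the dense noise model of [1]. In that row $\psi(\Lambda)\le1/\Lambda$, so (12) gives $K^Cd\Lambda/\gamma\le K^{-2C}d$. The choice $l\approx d/6$ of [1] therefore satisfies (14). At constant signal strength, about $\sqrt d$ factors suffice.

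By Proposition 11, the upper limit in the first row and the weight in the second row are optimal up to polylogarithmic factors. In all three rows, the leading error constant is that of the pure Student's t loss, provided that $\eta\to0$.

## VI. Conclusion

We have shown that the doubly nonconvex formulation of [1] has a single second-order stationary matrix throughout an essentially sharp range of regularization. Local optimization of the Student's t likelihood therefore attains its full statistical efficiency, after a shrinkage correction and without a preliminary estimate.

The result has limits. The dependence on rank, incoherence, and condition number is polynomial and has not been optimized. One-sided spikes fall outside the symmetric unimodal model. We have not determined the smallest sufficient $l$, nor shown that the particular iteration of [1] avoids saddle points.

## Appendix: Proofs of the Supporting Lemmas

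### Part 1) Proof of Lemma 2

Fix $k>0$ and consider the triples with $\Phi\le k$. By symmetrization, the $L^m$ norm of the supremum deviation is at most $\sqrt{2\pi}$ times that of

$$\sup_{\Phi\le k}\Big|\sum g_{ij}\Omega_{ij}q(N_{ij},\Delta_{ij})\Big|,\tag{19}$$

where the $g_{ij}$ are independent standard Gaussians.

Condition on $\Omega$ and $N$. Let $D$ be the largest row or column sum of $\Omega$, and let $\|\cdot\|_\Omega$ be the Euclidean norm on the observed entries. Since $\|\Omega\|_2\le D$, the SVD of $Z$ gives $\sum\Omega_{ij}|Z_{ij}|\le D\|Z\|_*$. With $w_{ij}=\|a_i\|+\|b_j\|+|Z_{ij}|$, we obtain

$$\sum\Omega_{ij}H(w_{ij})\lesssim Dk,\qquad\max_{i,j}H(w_{ij})\lesssim k.$$

Because $|q(e,t)|\lesssim H(t)$, the index set of (19) has radius $\tilde O(k\sqrt D)$ in $\|\cdot\|_\Omega$.

We next cover this set. For $u\in[n^{-2},1]$, define $\rho>0$ by $H(\rho)=u^2k$. At most $u^{-2}$ rows of $A$ and $B$ have norm above $\rho$, and none has norm above $u^{-2}\rho$. Round these rows to a $\rho$-net and set the other rows to zero. The logarithm of the number of possible outcomes is $O(u^{-2}r\log n)$.

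This rounding changes $\Delta_{ij}$ by $\tilde O(\min(\rho,w_{ij}))$. The squared change of $q(N_{ij},\Delta_{ij})$ is therefore at most $\tilde O(1)$ times

$$\min(w_{ij},1)^2\min(\rho,w_{ij})^2\le H(\rho)H(w_{ij}).$$

Summing over the observed entries, the rounding error is $\tilde O(uk\sqrt D)$.

For $Z$, we use $\mathbb E\|g\odot\Omega\|_2=O(\sqrt{D\log n})$. By Sudakov's inequality, the nuclear ball of radius $k$ has a $uk\sqrt D$-net in $\|\cdot\|_\Omega$ of logarithmic size $O(u^{-2}\log n)$. Since $q$ is $\tilde O(1)$-Lipschitz, the whole index set has a $\tilde O(uk\sqrt D)$-net of logarithmic size $\tilde O(u^{-2})$.

Dudley's inequality, truncated at $u=n^{-2}$, bounds the conditional mean of (19) by

$$\tilde O(k\sqrt D)\Big(\int_{n^{-2}}^1\frac{du}u+n^{-2}\mathbb E\|g\|_F\Big)=\tilde O(k\sqrt D).$$

Gaussian concentration gives the same bound in $L^m$ for $m=20\log n$. Also $\|D\|_{L^m}=O(d)$. By Markov's inequality, the supremum deviation is $\tilde O(k\sqrt d)$ except with probability $n^{-20}$. A union bound over $O(n^5)$ dyadic values of $k$ covers $n^{-20}\le\Phi\le e^{n^5}$.

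Finally, suppose that $0<\Phi<n^{-20}$. Multiply $(A,B,Z)$ by the number $s>1$ that makes $\Phi$ equal to $n^{-20}$. The original value satisfies $\Phi\ge s^{-2}n^{-20}$, and $\|s\Delta\|_\infty\lesssim n^{-10}$. Admissibility gives

$$|q(e,\Delta_{ij})-s^{-2}q(e,s\Delta_{ij})|\lesssim s^{-2}n^{-30}.$$

Summing over the $n^2$ entries transfers the bound from $s\Delta$ to $\Delta$. ■

### Part 2) Proof of Lemma 5

We use the following fact [21]. If a real function is $\lambda$-Lipschitz on the spectra of two symmetric matrices, then the associated matrix function satisfies the same Lipschitz bound between them in Frobenius norm. Applied to symmetric dilations, it gives

$$\|\operatorname{sgn}L-\operatorname{sgn}L'\|_F\le\frac{\|L-L'\|_F}{\sigma_*},\qquad\|(L^TL)^{1/2}-(L'^TL')^{1/2}\|_F\le\sqrt2\|L-L'\|_F,\tag{20}$$

where $\sigma_*$ is the smallest nonzero singular value of the two matrices.

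*Step 1: A fixed-point map.* Let $\rho\ge\epsilon$, and suppose that $\omega=\rho(1+1/\Lambda)$ is at most a sufficiently negative fixed power of $K$. The implicit constants in Steps 1 to 3 do not depend on $\rho$, which is chosen at the end of Step 3.

Let $\mathcal C$ be the convex set of pairs $\theta=(A,B)$ of $n\times r$ matrices whose rows have norm at most $\rho\sqrt n$. Define

$$\begin{gathered}B_\perp=(I-VV^T)B,\quad\tilde U=U+A\Sigma^{-1},\quad\tilde V=V+B_\perp\Sigma^{-1},\quad\xi=AV^T+UB_\perp^T,\\L_\theta=\tilde U\Sigma\tilde V^T=M+\xi+A\Sigma^{-1}B_\perp^T.\end{gathered}$$

On $\mathcal C$, we have $\|\xi\|_\infty\lesssim\rho$ and $\|A\Sigma^{-1}B_\perp^T\|_\infty\lesssim\rho\omega$. The matrix $L_\theta$ is a $\tilde O(\omega)$-reference, so $\|\operatorname{sgn}L_\theta\|_\infty\lesssim1/n$. Put

$$R=\frac{S(L_\theta)-\gamma\operatorname{sgn}L_\theta}{p\alpha},\qquad G(\theta)=(\xi V+R\tilde V,\ \xi^TU+R^T\tilde U).$$

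Suppose that $G(\theta)=\theta$. Since $\xi V=A$, we get $R\tilde V=0$. The second component gives $(I-VV^T)R^T\tilde U=0$, so $R^T\tilde U=VC_0$ for some matrix $C_0$. Multiplying by $\tilde V^T$ and using $\tilde V^TV=I$ shows that $C_0=0$. Thus

$$R\tilde V=0,\qquad R^T\tilde U=0.\tag{21}$$

*Step 2: Contraction.* Let $\partial$ denote the difference between values at $\theta,\theta'\in\mathcal C$, and put $s=\|\theta-\theta'\|_F$. Call a matrix $E$ *dominated* if

$$|E_{ij}|\le(1+\Omega_{ij}/p)\,\frac{\|e_i^T\partial A\|+\|e_j^T\partial B_\perp\|}{\sqrt n}.$$

The matrix with entries $1+\Omega_{ij}/p$ has row and column sums at most $3n$. Hence, for dominated $E$ and any $V_1$,

$$\|EV_1\|_F,\ \|E^TV_1\|_F\le6s\sqrt n\,\|V_1\|_{2,\infty}.$$

We have $\partial L=\partial A\,\tilde V(\theta)^T+\tilde U(\theta')\,\partial B_\perp^T$. The mean value theorem and the bound on $\psi''$ give

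$$\partial(R+\xi)=-\frac{W'\odot\partial\xi}{p\alpha}+\tilde O(\omega)E-\frac\gamma{p\alpha}\partial\operatorname{sgn}L$$

for some dominated $E$. By (20), the last term has Frobenius norm $\tilde O(\epsilon s/\Lambda)$. Together with (9), this shows

$$\|\partial(R+\xi)V\|_F+\|\partial(R+\xi)^TU\|_F\lesssim\omega s.$$

The first component of $G$ equals $(R+\xi)V+R(\tilde V-V)$. To handle its second term, note that $\partial S/(p\alpha)$ is $\tilde O(1)$ times a dominated matrix, and that

$$\|\tilde V-V\|_{2,\infty}\lesssim\frac\omega{\sqrt n},\qquad\|R\|_2\lesssim\frac{\sqrt d+\rho d+\gamma}p\lesssim\rho n,\qquad\|\partial\tilde V\|_F\lesssim\frac s{n\Lambda}.$$

Thus $\|\partial[R(\tilde V-V)]\|_F\lesssim\omega s$. The second component is treated in the same way.

So $G$ is $\tilde O(\omega)$-Lipschitz on $\mathcal C$, and this constant is at most $1/2$. If $\Pi$ is the Euclidean projection onto $\mathcal C$, then $\Pi\circ G$ has a unique fixed point $\hat\theta$.

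*Step 3: The projection is inactive.* Define $G^{(i)}$ by replacing row $i$ of $S(L)$ with row $i$ of $p\,h(M-L)$. Step 2 applies to $G^{(i)}$ under the version of (9) with row $i$ set to zero. Let $\theta^{(i)}$ be the fixed point of $\Pi\circ G^{(i)}$ on that event, and zero otherwise. It is independent of row $i$ of the data.

At $\theta^{(i)}$,

$$G-G^{(i)}=\frac1{p\alpha}(e_iz^T\tilde V,\ z\,e_i^T\tilde U).$$

Given the other rows, $z$ has independent, centered, bounded entries of variance $O(p)$. Bernstein's inequality gives $\|z^T\tilde V\|\lesssim\sqrt p$ and $\|z\|\lesssim\sqrt d$, except with probability $n^{-5}$. So the displayed difference has norm $\tilde O(p^{-1/2})=\tilde O(\epsilon\sqrt n)$. Consequently,

$$\|\hat\theta-\theta^{(i)}\|_F\le\|G(\hat\theta)-G^{(i)}(\theta^{(i)})\|_F\le\tfrac12\|\hat\theta-\theta^{(i)}\|_F+\tilde O(\epsilon\sqrt n).$$

The middle term is therefore $\tilde O(\epsilon\sqrt n)$.

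Since $h(t)=\alpha t+O(t^2)$, row $i$ of the modified $R+\xi$ has entries $\tilde O(\epsilon+\rho\omega)$. Row $i$ of the modified $R$ has entries $\tilde O(\rho)$. Hence row $i$ of the first component of $G^{(i)}(\theta^{(i)})$ has norm $\tilde O((\epsilon+\rho\omega)\sqrt n)$. Leaving out columns treats the second component in the same way.

It follows that every row of $G(\hat\theta)$ has norm at most $K^c(\epsilon+\rho\omega)\sqrt n$. Choose $\rho=2K^c\epsilon$. Then $\omega=2K^c\delta$ is as small as required once $C$ is large, and in particular $K^c\omega\le1/2$. Thus $G(\hat\theta)\in\mathcal C$, and $G(\hat\theta)=\hat\theta$. We set $\widehat M=L_{\hat\theta}$.

*Step 4: Certificate and expansion.* Equation (21) gives the decomposition in (15), with $S_\perp=(I-P)S(\widehat M)(I-P')$. By Taylor's formula,

$$S(\widehat M)=W+p\alpha(M-\widehat M)+W'\odot(M-\widehat M)+E,\qquad|E_{ij}|\lesssim\epsilon^2\Omega_{ij}.$$

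The matrix $\widehat M-M=A\tilde V^T+UB_\perp^T$ is a sum of $2r$ terms $uv^T$ with $\|u\|_\infty\|v\|_\infty\lesssim\epsilon$. The third term therefore has spectral norm $\tilde O(\epsilon\sqrt d)$. Also $\|E\|_2\lesssim d\epsilon^2$, and

$$\|(I-P)M(I-P')\|_2\le\|A\Sigma^{-1}B_\perp^T\|_2\lesssim n\epsilon\delta.$$

Altogether $\|S_\perp\|_2\lesssim\sqrt d+\gamma\delta$, and (15) follows for large $C$.

By Step 2, $\|\hat\theta-G(0)\|_F\lesssim\delta\|\hat\theta\|_F\lesssim n\epsilon\delta$. The linear map $\theta\mapsto\xi$ has norm at most one and sends $G(0)$ to $(\mathcal P_TW-\gamma UV^T)/(p\alpha)$. The quadratic term of $L_{\hat\theta}$ has Frobenius norm $\tilde O(n\epsilon\delta)$. By (20), so does $\gamma(\operatorname{sgn}\widehat M-UV^T)/(p\alpha)$. This proves (16). ■

### Part 3) Proof of Lemma 6

By (6), $\Gamma=\langle S,L_0\rangle-\gamma\|L_0\|_*$. Let $w$ be a unit eigenvector of $XX^T=YY^T$ for its smallest eigenvalue $\sigma=\sigma_l(L)$, which is zero if $l>n$. Substitute $\dot X=wu^T$ and $\dot Y=wv^T$ in (7). For deterministic or random $u,v$, the bounds $\psi'\le2$ and (9) give

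$$2\mathbb E\,u^TSv\le\gamma\,\mathbb E(\|u\|^2+\|v\|^2)+8d\sigma\Big(\max_i\mathbb Eu_i^2+\max_j\mathbb Ev_j^2\Big).\tag{22}$$

*Case 1: $l\ge n$.* If $\sigma=0$, then (22) gives $\|S\|_2\le\gamma$. Otherwise $l=n$ and $X$ is invertible, and (5) gives $SS^T=\gamma^2I$. In both situations $\Gamma\le0$.

*Case 2: $l\ge K^Cd\Lambda/\gamma$.* Condition (12) implies $l\ge2r$. Each of the last two terms of (10) is at least $(l-r)\sigma$, so $\sigma\le2\mathcal B/l$. Apply (22) to each singular pair of $L_0$, and sum with the singular values as weights. This gives

$$\Gamma\lesssim d\Lambda\sigma\le2K^{-C}\gamma\mathcal B.$$

*Case 3: $l\ge K^Cd$.* Put

$$Q=\begin{pmatrix}\gamma I&-S\\-S^T&\gamma I\end{pmatrix},\qquad D=\lceil2d\rceil.$$

Index the columns of $[X,Y]$ by the $2n$ vertices of the bipartite graph $\Omega$. For each vertex $a$, choose a rank-$D$ orthogonal projector $P_a$ on $\mathbb R^l$ whose range contains the columns indexed by the neighbors of $a$.

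Given a unit vector $z\in\mathbb R^{2n}$ and a standard Gaussian vector $g\in\mathbb R^l$, perturb column $a$ in the direction $z_a(I-P_a)g$. The first sum in (7) then vanishes. Averaging over $g$ gives

$$0\le\sum_{a,b}Q_{ab}z_az_b\big(l-2D+\operatorname{tr}P_aP_b\big)\le(l-2D)z^TQz+D\lambda_{\max}(Q).$$

The extreme eigenvalues of $Q$ are $\gamma\pm\|S\|_2$. Hence

$$\|S\|_2-\gamma\le\frac{2D\gamma}{l-3D}\lesssim K^{-C}\gamma.$$

In particular, $\Gamma\lesssim K^{-C}\gamma n\Lambda$.

For the other bound, write $L_0=U_0\Sigma_0V_0^T$ and $Z_0=\Sigma_0^{1/2}[U_0^T,V_0^T]$. Then $\operatorname{tr}(Z_0QZ_0^T)=-2\Gamma$. Equation (5) says that $[X,Y]Q=0$. So the trace is unchanged if $Z_0$ is replaced by

$$Z_0-\Sigma_0^{-1/2}V_0^TY^T[X,Y]=\Sigma_0^{-1/2}V_0^T\big[\Delta^T,\ (L_0^TL_0)^{1/2}-(L^TL)^{1/2}\big].$$

By (20), this matrix has squared Frobenius norm at most $3\|\Delta\|_F^2/\sigma_r(L_0)$. The lower bound on $\lambda_{\min}(Q)$ now gives $\Gamma\lesssim K^{-C}\gamma\|\Delta\|_F^2/(n\Lambda)$. ■

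### Part 4) Proof of Lemma 7

Take a balanced factorization $L=X^TY$. Put $u_i=\|X(I-P)e_i\|$ and $v_j=\|Y(I-P')e_j\|$. By (10), $\|u\|^2+\|v\|^2\le2\mathcal B$.

Since $\|L\|_*\lesssim n\Lambda$ and $L_0$ is incoherent, there is $s\lesssim\sqrt\Lambda$ such that $\|x_i\|\le s+u_i$ and $\|y_j\|\le s+v_j$. Put $\Lambda'=2(\|L_0\|_\infty+s^2)\lesssim\Lambda$. Whenever $|\Delta_{ij}|>\Lambda'$, we have

$$|\Delta_{ij}|\le2\big(s(u_i+v_j)+u_iv_j\big).$$

Therefore

$$\sum_{|\Delta_{ij}|>\Lambda'}\Delta_{ij}^2\lesssim n\Lambda\mathcal B+\mathcal B^2\lesssim n\Lambda\mathcal B.\tag{23}$$

The other entries satisfy $\Delta_{ij}^2\le(1+\Lambda')H(\Delta_{ij})$. Since $\gamma(1+\Lambda)/(n\Lambda)=\delta p$, the first bound of (17) follows.

For the second bound, let $t_0=K^{C/2}(1+\Lambda)$, which exceeds $\Lambda'$ for large $C$. From (3), $H(t)\le3t\psi(t)/\psi(t_0)$ for $|t|\le t_0$. For $|t|>t_0$, we have $H(t)\le t^2/t_0$. With (23), these give

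$$\delta p\mathcal H\lesssim\frac{\delta}{\psi(t_0)}\,p\mathcal D+\frac{\delta d\Lambda}{t_0}\,\mathcal B.$$

The coefficient of $\mathcal B$ equals $K^{-C/2}\gamma$. For the other coefficient, we use

$$\psi(t_0)\ge K^{-C/2}\psi(1+\Lambda)\ge\frac{K^{-C/2}}{10}\Big(1+\frac1\Lambda\Big)\psi(\Lambda).$$

The first inequality holds because $x\psi(x)$ increases. The second follows from $\psi(1+\Lambda)\ge2/5$ and $\psi(\Lambda)\le2\Lambda$ when $\Lambda\le1$, and from $\psi(1+\Lambda)\ge\psi(\Lambda)/2$ when $\Lambda\ge1$. By (12),

$$\frac\delta{\psi(t_0)}\le\frac{10K^{C/2}\epsilon}{\psi(\Lambda)}\le10K^{-C/2}.$$

This completes the proof. ■
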